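# High-SNR Capacity Regions for Classes of Gaussian Two-way Diamond Channels, With and Without Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals exchange messages through two half-duplex relays over reciprocal Gaussian links, with a schedule fixed in advance and a power constraint in each state. We let the four SNRs grow with different exponents, and take the exponents and the ratio of the two rates to be generic. For terminals that do not adapt to what they receive, we find the capacity region to within a vanishing gap for 20 of the 24 orderings of the links. For all 24 orderings we find exactly where the cut-set bound is asymptotically tight. The optimal protocols use the state in which both terminals transmit to both relays. We then allow adaptation, for channels in which the same relay is the better one for both terminals. We find exactly where the cut-set bound is asymptotically tight for these channels. We also find their capacity region to within a vanishing gap when the two exponents of each terminal are within a factor of two. On one open set of parameters adaptation removes the whole gap to the cut-set bound, and on another it removes none of it.

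## I. Introduction

In the diamond channel [1], a source reaches its destination through two relays. For half-duplex relays, decode-and-forward comes within a constant of capacity [2]. For two-way traffic through a *single* relay, more is known: lattice coding has a gap to the cut-set bound that vanishes at high SNR [3].

Prathyusha, Bhashyam and Thangaraj [4] combined these models. They gave a cut-set bound for the half-duplex two-way diamond channel and several compute-and-forward protocols. A substantial gap remained. They suggested that closing it would require state 14, in which both terminals transmit and both relays listen.

Later work gives approximations. The full-duplex linear deterministic model is solved in [5], which also treats a symmetric Gaussian case to within four bits. Quantize-and-forward protocols [6], [7] give constant gaps in general networks, including half-duplex ones [8]. Bounds below the cut-set bound are known for primitive relay and diamond channels [9], [10]. Two-way networks in which adaptation is useless are studied in [11]. None of these results determines the constant term of the capacity of the channel in [4].

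In this paper, we determine that term for generic SNR exponents and rate ratios, in the following cases.

* For non-adaptive terminals, Theorem 1 gives the capacity along a ray to within $o(1)$ for 20 of the 24 orderings of the links. For the other four it does so except on one type of boundary segment, where the gap to the cut-set bound is placed between two positive constants.
* For adaptive terminals that have the same better relay, Theorem 2 decides when the bound of [4] is asymptotically tight. It gives the capacity to within $o(1)$ whenever each terminal's two exponents are within a factor of two.

The loss has a simple cause. In state 14, part of a terminal's signal lies below the noise of its weaker relay. Either the terminal leaves a gap in its signal so that this relay can decode, or the relay forwards some noise. The cut-set bound charges for neither.

Our converses use a version of Courtade's strong entropy power inequality [12] that remains valid under feedback. We prove it with the transport and rotation argument of Rioul [13], for a class of densities that interaction preserves, as in [14]. The protocols combine lattice computation [3], [15], [16] with quantize-and-forward [6], [7].

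## II. Two-way Gaussian Diamond Channel

### A. Model

Relay $R_i$ is linked to terminals $A$ and $B$ by reciprocal complex gains $h_{ai}$ and $h_{bi}$. There are no other links. Noises are independent $\mathcal{CN}(0,1)$, and logarithms are to base 2. We number the states as in [4].

| State | 1 | 2 | 5 | 6 | 13 | 14 |
|---|---|---|---|---|---|---|
| Transmitting | $A,R_2$ | $A,R_1$ | $B,R_2$ | $B,R_1$ | $R_1,R_2$ | $A,B$ |

The remaining nodes listen. Every other state can be simulated by state 13 or 14. The sequence of states is fixed before communication, and each node has average power at most 1 in each state. State $s$ occupies a fraction $\mu_s$ of the time. We write $u=\mu_{14}$ and $d=\mu_{13}$.

The messages $W_a,W_b$ are independent and uniform. Each relay sends an arbitrary function of its past receptions. In a *restricted* code, a terminal's input is a function of its message. In an *adaptive* code, it may also depend on the terminal's past receptions.

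Fix positive exponents, put
$$\gamma_{ai}=|h_{ai}|^2=2^{L\alpha_i},\qquad \gamma_{bi}=|h_{bi}|^2=2^{L\beta_i},$$
and let $L\to\infty$. The phases are arbitrary. For $k>0$, let $R^{\rm res}$ and $R^{\rm ad}$ be the suprema of the achievable $R_a$ on the ray $R_b=kR_a$ for the two classes of codes.

The parameters $(\alpha_1,\alpha_2,\beta_1,\beta_2,k)$ are *generic* if the exponents are distinct and the finitely many polynomial relations excluded in the proof of Lemma 1 all fail. Almost all parameters are generic.

### B. The cut-set program

Label the relays so that $\alpha_1>\alpha_2$, and let $\beta=\max(\beta_1,\beta_2)$. The channel is *aligned* if $\beta_1>\beta_2$ and *crossed* otherwise. The cuts in the two directions are
$$\begin{aligned}
F_0&=(u+\mu_1)\alpha_1+\mu_2\alpha_2,& G_0&=u\beta+\mu_5\beta_1+\mu_6\beta_2,\\
F_1&=(u+\mu_2)\alpha_2+(d+\mu_2)\beta_1,& G_1&=(u+\mu_6)\beta_2+(d+\mu_6)\alpha_1,\\
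F_2&=(u+\mu_1)\alpha_1+(d+\mu_1)\beta_2,& G_2&=(u+\mu_5)\beta_1+(d+\mu_5)\alpha_2,\\
F_3&=d\beta+\mu_1\beta_2+\mu_2\beta_1,& G_3&=d\alpha_1+\mu_5\alpha_2+\mu_6\alpha_1 .
\end{aligned}$$
Let $V$ be the largest number such that some schedule has $F_i\ge V$ and $G_i\ge kV$ for all $i$. The outer bound of [4, Theorem 1] is then $R^{\rm ad}\le VL+o(1)$.

The multipliers of this linear program are numbers $\lambda_i,\nu_i\ge0$ with $\sum\lambda_i+k\sum\nu_i=1$. Let $V_s$ be the coefficient of $\mu_s$ in $\sum(\lambda_iF_i+\nu_iG_i)$. Optimal multipliers have $V_s\le V$, with equality for every state used by an optimal schedule. If $y_u,y_d$ are the coefficients of $u,d$ in $\sum\nu_iG_i$, then
$$\begin{aligned}
V_1&=\alpha_1(\lambda_0+\lambda_2)+\beta_2(\lambda_2+\lambda_3),& V_{14}&=\alpha_1(\lambda_0+\lambda_2)+\alpha_2\lambda_1+y_u,\\
V_2&=\alpha_2(\lambda_0+\lambda_1)+\beta_1(\lambda_1+\lambda_3),& V_{13}&=\beta_1\lambda_1+\beta_2\lambda_2+\beta\lambda_3+y_d .
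\end{aligned}$$

In each cut, the coefficient of any of $\mu_1,\mu_2,\mu_5,\mu_6$ is at most the sum of the coefficients of $u$ and $d$. Hence no cut decreases if we take time $t$ from state 1 or 2, take time $t$ from state 5 or 6, and add $t$ to both $u$ and $d$. Some optimal schedule therefore has $\mu_5=\mu_6=0$ or $\mu_1=\mu_2=0$. **We name the terminals so that the first holds**, and then label the relays as above.

Take a schedule in the relative interior of the optimal schedules with $\mu_5=\mu_6=0$. Let $\mathcal T$ be its set of tight cuts. It has $u,d>0$, and $G_1\notin\mathcal T$ because $G_1>G_3$.

**Lemma 1.** *For generic parameters, one of the following holds.*

*(a) $\mathcal T=\{F_0,F_1,F_3,G_j\}$ for some $j\in\{0,2,3\}$, with $j=3$ if the channel is aligned, and $\mu_1,\mu_2>0$. The four tight constraints and $\sum\mu_s=1$ form a nonsingular system in $(\mu_1,\mu_2,u,d,V)$. The optimal schedule and multipliers are unique, with $\lambda_0,\lambda_1,\lambda_3,\nu_j>0$ and $V_5,V_6<V$.*

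*(b) The channel is aligned and $F_1\notin\mathcal T$.*

*(c) The channel is crossed, $F_2\notin\mathcal T$, and $F_0,G_0$ are not both in $\mathcal T$. If $F_0,F_1\in\mathcal T$, then $F_3\notin\mathcal T$ and $\beta_2>\alpha_2+\beta_1$. If $G_0,G_2\in\mathcal T$, then $G_3\notin\mathcal T$ and $\alpha_1>\alpha_2+\beta_1$.*

*Proof.* By strict complementarity, the program without states 5 and 6 has optimal multipliers whose support is exactly $\mathcal T$. We use these. Since $F_1+F_2>F_0+F_3$, the cuts $F_1$ and $F_2$ are not both tight.

*A count.* Suppose that $F_2\notin\mathcal T$ and that $\mathcal T$ contains cuts of both directions. Equating tight cuts of the same direction gives $|\mathcal T|-2$ homogeneous equations. Up to sign, their $(u,d)$ coefficients are among
$$(\alpha_1-\alpha_2,-\beta_1),\qquad(\alpha_2,\beta_1-\beta),\qquad(\alpha_1,-\beta)$$
for the $F_i$, and among the reversed vectors for the $G_i$. Generically, no two of these six vectors are parallel. So at most two $G_i$ are tight, and any two of the equations are independent.

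Three equations are independent as well. Two of them must be $F_0=F_1=F_3$, whose $(\mu_1,\mu_2)$ minor is $\alpha_1\alpha_2-\beta_1\beta_2$, generically nonzero. The third involves only $u$ and $d$.

If $|\mathcal T|$ exceeded the number of states in use, these equations would determine the schedule. Then $k$ would equal one of finitely many rational functions of the exponents, which we exclude. So $|\mathcal T|$ is at most the number of states in use.

*The case $F_0,F_1,F_3\in\mathcal T$.* Adding $V_{14}\ge V_1$ and $V_{13}\ge V_2$ gives $y_u+y_d>0$, so some $G_j$ is tight. By the count, there is only one, and four states are used. The equations $F_0=F_1=F_3$ define a plane. On it, $G_j-kF_0$ vanishes identically for at most one $k$, which we exclude. The system is therefore nonsingular.

Any optimal multipliers of the six-state program solve the transposed system, so they equal ours. Since $\lambda_0>0$, we have $V_2+\max(V_5,V_6)<V_{13}+V_{14}$, that is, $V_5,V_6<V$. Uniqueness of the schedule follows.

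*Aligned channels.* Suppose that $F_1\in\mathcal T$. Then $F_1\le F_3$ forces $\mu_1>0$. Now $V_1\ge V_{14}$ gives $\lambda_3>0$, and $V_1\ge V_2$ gives $\lambda_0>0$. The previous case applies. Further, $V_{13}=V_2$ gives $y_d>0$. Since $G_2>G_0$, we get $j=3$.

*Crossed channels.* Suppose that $F_0,F_1,F_3$ are not all tight. If $\lambda_1=0$ and $V_2>0$, then $V_1>V_2$. So $\mu_2>0$ implies $F_1\in\mathcal T$. As $F_2\le F_0$ would force $\mu_2>0$, we have $F_2\notin\mathcal T$.

First let $F_0,G_0\in\mathcal T$. Each of the three possibilities is contradictory.

* If $\mu_1>0$, then $V_1=V_{14}$ gives $\lambda_3>0$, so $\lambda_1=\mu_2=0$. Then $V_1=V_{13}$ gives $y_d>0$, so four cuts are tight with three states in use.
* If $\mu_1=0<\mu_2$, then $\lambda_1>0=\lambda_3$. Then $V_2=V_{13}$ gives $y_d>0$, with the same result.
* If $\mu_1=\mu_2=0$, the count gives $\mathcal T=\{F_0,G_0\}$, and so $V_{13}=0$.

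Next let $F_0,F_1\in\mathcal T$, so that $\lambda_3=0$. Then $V_{14}>V_1$ gives $\mu_1=0$, and $V_{13}\ge V_2$ shows that $G_2$ or $G_3$ is tight. From $F_0=F_1\le F_3$,
$$u(\alpha_1-\alpha_2)\ge d\beta_1,\qquad d(\beta_2-\beta_1)\ge u\alpha_2 .$$
If $G_2$ is tight, then $G_2\le G_0$ gives $u(\beta_2-\beta_1)\ge d\alpha_2$. If $G_3$ is tight, then $G_3\le G_2$ gives $d(\alpha_1-\alpha_2)\le u\beta_1$, and hence $u\ge d$. In both cases $\beta_2-\beta_1\ge\alpha_2$.

Finally let $G_0,G_2\in\mathcal T$, so that $\lambda_0=0$ and $G_3\notin\mathcal T$. Then $V_{13}>V_1$ gives $\mu_1=0$. From $G_0=G_2\le G_3$,
$$u(\beta_2-\beta_1)=d\alpha_2,\qquad d(\alpha_1-\alpha_2)\ge u\beta_1 .$$
Some $F_i$ is tight, since otherwise the six-state multipliers would have $V_5>V_{13}$. If $F_1$ is tight, then $F_1\le F_0$ gives $u(\alpha_1-\alpha_2)\ge d\beta_1$. Otherwise $\mu_2=0$ and $F_3\le F_1$, which gives $d\le u$. In both cases $\alpha_1-\alpha_2\ge\beta_1$.

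We exclude equality in the last two conclusions. ∎

### C. The restricted capacity region

Call the parameters *critical* in case (a). Equivalently, some optimal multipliers have $\lambda_0\lambda_1\lambda_3>0$. Define
$$\psi(v,w)=(v+w)\log(v+w)-v\log v-w\log w=\min_{s>0}\left[v\log(1+1/s)+w\log(1+s)\right].$$
The minimum is at $s=v/w$. For critical parameters, put $\nu=\nu_j$ and $\theta=\min(\lambda_0,\lambda_3)$. With $u$ taken from the optimal schedule, let
$$\Delta=\begin{cases}u\,\psi(\theta,\lambda_1),& j=2,3,\\ u\,[\psi(\theta,\lambda_1+\nu)+\psi(\nu,\lambda_0)],& j=0.\end{cases}\tag{1}$$

**Theorem 1.** *Let the parameters be generic. If they are not critical, then $R^{\rm res}$ and $R^{\rm ad}$ both equal $VL+o(1)$. If they are critical, then*
$$R^{\rm res}=VL-\Delta+o(1),$$
*except possibly when $j=0$ and either $\alpha_1>\alpha_2>\beta_2>\beta_1$ or $\beta_2>\beta_1>\alpha_1>\alpha_2$. In that exceptional case,*
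$$u\psi(\theta,\lambda_1)-o(1)\le VL-R^{\rm res}\le\Delta+o(1).$$

Sections III and IV prove the two directions.

## III. Capacity Region Outer Bound

### A. An entropy inequality

**Lemma 2.** *Let $\phi$ be the density of $Z\sim\mathcal N(0,\sigma^2I_n)$. Let $(X,Y)$ have finite second moments and density $f(x)g(y)\phi(y-x)$, where $f,g$ are positive and bounded and $f$ is continuous. Then, for $v,w>0$,*
$$w\,I(X;Y)+v\,[2h(Z)-h(X|Y)-h(Y|X)]\ge\tfrac n2\,\psi(v,w).\tag{2}$$

If $Y=X+Z$ and $X\to Y\to U$, then averaging (2) over the values of $U$ gives the inequality of [12]. The form above is needed for adaptive codes.

*Proof.* All entropies are finite, because the densities are bounded and have finite second moments. Split the coordinates into two groups. Then
$$\begin{aligned}
I(X;Y)&\ge I(X_1;Y_1|X_2)+I(X_2;Y_2|Y_1),\\
h(X|Y)&\le h(X_1|Y_1,X_2)+h(X_2|Y_2,Y_1),\\
h(Y|X)&\le h(Y_1|X_1,X_2)+h(Y_2|X_2,Y_1).
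\end{aligned}$$
The laws of $(X_1,Y_1)$ given $X_2$ and of $(X_2,Y_2)$ given $Y_1$ satisfy the hypothesis. By induction and scaling, we may take $n=\sigma=1$.

The density of $X$ given $Y=y$ is $p_y(x)\propto f(x)e^{-x^2/2+xy}$. Let $T_y$ and $S$ be the increasing maps that carry $\mathcal N(0,1)$ to $p_y$ and to the law of $Y$. With independent standard Gaussians $\xi_1,\xi_2$, write $Y=S(\xi_2)$ and $X=T_Y(\xi_1)$. Define $a,b>0$ by
$$\log a=\mathbb E\log T_Y'(\xi_1)=h(X|Y)-h(Z),\qquad\log b=\mathbb E\log S'(\xi_2)=h(Y)-h(Z).$$

The map $(y,z)\mapsto T_y(z)$ is $C^1$. Differentiating the conditional distribution function gives
$$\tau_y(z):=\partial_yT_y(z)=\frac{T_y'(z)}{\phi(z)}\int_z^\infty\big(T_y(t)-\mathbb ET_y(\xi_1)\big)\phi(t)\,dt .$$
By Hoeffding's covariance identity, the integral equals $\int T_y'(t)\chi(z,t)\,dt$, where
$$\chi(z,t)=\Phi(\min(z,t))-\Phi(z)\Phi(t)$$
and $\Phi$ is the Gaussian distribution function. The same identity for the map $t\mapsto t$ shows that $\chi$ is a probability density with both marginals equal to $\phi$. Thus $\tau>0$, and Jensen's inequality gives $\mathbb E\log\tau_Y(\xi_1)\ge2\log a$.

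Now write $\xi_1=c\xi-s\xi'$ and $\xi_2=s\xi+c\xi'$, where $c,s>0$, $c^2+s^2=1$, and $\xi,\xi'$ are independent standard Gaussians. For fixed $\xi'$, the variable $X$ increases with $\xi$. Its derivative is almost surely
$$D=cT_Y'(\xi_1)+s\tau_Y(\xi_1)S'(\xi_2).$$
If $p$ is the density of $X$, a change of variables gives $\mathbb E[p(X)D/\phi(\xi)]\le1$. Jensen's inequality and the convexity of $\log(2^x+2^y)$ give
$$h(X)-h(Z)\ge\mathbb E\log D\ge\log(ca+sa^2b).$$
Optimizing over $c,s$, we get $2^{2(h(X)-h(Z))}\ge a^2+a^4b^2$. Dividing by the left side yields
$$2^{-2I(X;Y)}+2^{-2[2h(Z)-h(X|Y)-h(Y|X)]}\le1 .$$
This implies (2), by the variational formula for $\psi$. ∎

Inequality (2) is linear, so it also holds with conditioning. From now on, we subtract $\log\pi e$ per complex coordinate from differential entropies. Unit noise then has entropy 0.

**Lemma 3.** *Let $(W,S)$, $(W',S')$ and $Z\sim\mathcal{CN}(0,I_N)$ be independent. Let $X,X'\in\mathbb C^N$ be functions of the messages $W,W'$ respectively, and put $Y=X+X'+Z$. Let $U$ be a function of $(Y,S,S')$ of finite power, plus independent unit Gaussian noise. For small $\epsilon>0$, define*
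$$\begin{aligned}
Nm&=h(X+Z/\sqrt\epsilon\,|S)-I(W;U|W',S,S'),\\
Nr&=h(U|W,W'),\\
N\ell&=h(X+Z|S)-h(X+\sqrt\epsilon Z|S).
\end{aligned}$$
*Then $m,r\ge0$ and $wm+v(\ell+r)\ge\psi(v,w)-O(\epsilon)$. The same holds if $\ell$ is defined from $(X',S')$ instead of $(X,S)$.*

*Proof.* The signs follow from data processing and the fact that independent noise increases entropy. Split $Z=Z'+Z''$, with variances $\epsilon$ and $1-\epsilon$, and put $\tilde X=X+X'+Z'$. Let $\xi$ be independent white Gaussian noise of variance $1/\epsilon-1$, and put $\Omega=(X'+\xi,S,S')$. Given $(U,\Omega)$, the pair $(\tilde X,Y)$ satisfies Lemma 2 with noise $Z''$. We bound the three terms of (2).

First,
$$I(W;U|W',S,S')\le I(\tilde X;U|\Omega)=I(\tilde X;Y|\Omega)-I(\tilde X;Y|U,\Omega).$$
Since $h(Y|\Omega)\le h(X+Z-\xi|S)$, this gives $I(\tilde X;Y|U,\Omega)\le Nm-N\log(1-\epsilon)$.

Second,
$$h(Z'')-h(Y|\tilde X,U,\Omega)=I(Y;U|\tilde X,\Omega)=h(U|\tilde X,\Omega,W,W')\le Nr.$$

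Third,
$$h(Z'')-h(\tilde X|Y,U,\Omega)=I(Z'';Y,\Omega)\le I(Z'';X+Z|S)=N\ell.$$
For the other choice of $\ell$, use
$$I(Z'';Y,\Omega)\le I(Z'';X'+Z,X'+\xi|S')\le N\ell+h(\xi-Z)-h(\xi)=N\ell-N\log(1-\epsilon).\qquad∎$$

### B. Converse for Theorem 1

Only critical parameters need a proof. Consider reliable codes of length $n$, rates $(R,kR)$ and schedule $\mu$. The symbols $\lesssim,\gtrsim$ allow errors that vanish per channel use as $n\to\infty$, then $L\to\infty$, then $\epsilon\to0$.

The slacks $\delta_i=LF_i(\mu)-R$ and $\delta'=LG_j(\mu)-kR$ are $\gtrsim0$ by the cut-set bound. They satisfy
$$VL-R=\lambda_0\delta_0+\lambda_1\delta_1+\lambda_3\delta_3+\nu\delta'+L\sum_{s=5,6}(V-V_s)\mu_s .\tag{3}$$
We may assume that $VL-R$ is bounded. Then $\mu$ tends to the unique optimal schedule.

Let $N=nu$ and $\mathbf W=(W_a,W_b)$. We use the following signals.

* $X_a,X_b\in\mathbb C^N$ are the terminals' inputs in state 14, and $Z_i$ is the noise at $R_i$ in that state. Put $\bar Y=h_{a2}X_a+Z_2$.
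* $S_{ai}$ and $S_{bi}$ are what $R_i$ hears from $A$ and from $B$ outside state 14. Put $S_a=(S_{a1},S_{a2})$ and $S_b=(S_{b1},S_{b2})$.
* $X_i$ is the input of $R_i$, and $Y_b$ is everything that $B$ hears.
* $U_i$ is $h_{bi}X_i$ plus unit noise, over the times when $B$ hears $R_i$. Put $Nr_i=h(U_i|\mathbf W)$.

In a restricted code, $X_1$ and $X_2$ are independent given $\mathbf W$. Define
$$Ne_a=NL\alpha_1-h(h_{a1}X_a+Z/\sqrt\epsilon\,|S_a),$$
so that $e_a\gtrsim0$. For large $L$, the vector $h_{a2}X_a+\sqrt\epsilon Z$ is a scaled and noisier version of $h_{a1}X_a+Z/\sqrt\epsilon$. Its entropy given $S_a$ is therefore at least $N(L\alpha_2-e_a)$. Hence, for $S=S_a$ or $S=S_{a2}$,
$$h(h_{a2}X_a+Z|S)-h(h_{a2}X_a+\sqrt\epsilon Z|S)\lesssim Ne_a .\tag{4}$$

Let $m_1,m_2$ be the values of $m$ in Lemma 3 with $W=W_a$ and the following choices:

* for $m_1$, relay $R_1$ with $S=(S_a,\bar Y)$, $S'=S_b$, $U=U_1$;
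* for $m_2$, relay $R_2$ with $S=S_{a2}$, $S'=S_{b2}$, $U=U_2$.

We claim that
$$\delta_0\gtrsim u(e_a+m_1),\qquad\delta_1\gtrsim u(m_2+r_1),\qquad\delta_3\gtrsim u\max(r_1,r_2).\tag{5}$$

For the first bound, let $U_1$ carry the actual noise of $B$. Then $Y_b$ is a function of $(W_b,S_a,S_b,\bar Y,U_1)$ and independent noise. By Fano's inequality and the chain rule,
$$nR\lesssim h(S_a)+h(\bar Y,\,h_{a1}X_a+Z/\sqrt\epsilon\,|S_a)-Nm_1 .$$
The entropy of $\bar Y$ given $h_{a1}X_a+Z/\sqrt\epsilon$ is at most $N\log(1+\gamma_{a2}/(\epsilon\gamma_{a1}))$, which is negligible. So $nR\lesssim nLF_0-N(e_a+m_1)$.

For the second, let $U_2$ carry the actual noise in state 1 and an independent copy in state 13. Let $Y_b'$ be the part of $Y_b$ in states 2 and 13. Then
$$nR\lesssim I(W_a;U_2|W_b)+h(Y_b'|U_2)-h(Y_b'|U_2,X_2,\mathbf W).$$
The first term is $\lesssim nL(u+\mu_2)\alpha_2-Nm_2$. The second is $\lesssim nL(d+\mu_2)\beta_1$, because $Y_b-U_2$ has power at most $\gamma_{b1}+2$ in state 13. The last entropy is $Nr_1$.

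For the third, use $nR\lesssim nLF_3-h(Y_b|\mathbf W)$. Conditioning on the other relay's input gives $h(Y_b|\mathbf W)\ge Nr_i$. This proves (5).

By (3)–(5) and Lemma 3,
$$VL-R\gtrsim u[\theta(e_a+r_2)+\lambda_1m_2]\gtrsim u\psi(\theta,\lambda_1).$$
This settles $j=2,3$ and the exceptional case.

It remains to treat $j=0$ with $\beta_2>\alpha_2$ and $\alpha_1>\beta_1$. The channel is crossed. Exchange $A$ with $B$ and $R_1$ with $R_2$ in the definitions of $e_a,m_1,U_1,r_1$, and call the results $e_b,m',U',r'$. The first bound in (5) becomes $\delta'\gtrsim u(e_b+m')$.

The vector $U'$ is $h_{a2}X_2$ plus noise in states 5 and 13. Its part in state 13 is a degraded version of $U_2$. So $r'\lesssim r^+:=r_2+L\mu_5\alpha_2/u$.

The equations $V_1=V_{13}=V_{14}$ read $\alpha_1\lambda_0=\beta_1\lambda_1$ and $\beta_2\lambda_3=\alpha_2\lambda_1+\beta_2\nu$. Thus $\theta\le\lambda_0<\lambda_1$ and $\nu<\lambda_3$. It follows that
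$$\lambda_1r_1+\lambda_3\max(r_1,r_2)\ge\nu r_1+\theta r_2,\qquad V-V_5=V_2-\beta_1\nu\ge\alpha_2\theta .$$
Substituting in (3),
$$VL-R\gtrsim u\,[\theta(e_a+r^+)+\lambda_1m_2+\nu m']+u\,[\nu(e_b+r_1)+\lambda_0m_1].$$
In the first bracket, split $\theta$ in the ratio $\lambda_1:\nu$. Apply Lemma 3 to $m_2$ and to $m'$, each time with $\ell$ bounded by (4). Since $\psi$ is homogeneous, this bracket is $\gtrsim\psi(\theta,\lambda_1+\nu)$. By Lemma 3 and the mirror image of (4), the second bracket is $\gtrsim\psi(\nu,\lambda_0)$. Hence $VL-R\gtrsim\Delta$. ∎

## IV. Proposed Protocols and Achievable Rates

The protocols use states 1, 2, 13 and 14. Fix a small $\eta>0$. Lattices and quantization parameters are chosen before $L\to\infty$. A parameter written as $0$ or $\infty$ is a positive constant that is sufficiently small or large for this $\eta$.

### A. Forwarding descriptions

Treat $M$ channel uses as one symbol. Let $D$ be a time-sharing variable known to all nodes, given which $X_a$ and $X_b$ are independent. A relay forms one or two descriptions $U_v$ of its reception $Y_v$. In the next block it sends an independent Gaussian codeword $X_v$ for the index of each description.

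Terminal $B$ uses a chosen set of descriptions and treats any other codeword as noise. It can decode if, for every subset $\mathcal S$ of that set,
$$R_a<I(X_a;U_{\mathcal S^c}|X_b,D)+I(X_{\mathcal S};Y_b|X_{\mathcal S^c})-\sum_{v\in\mathcal S}I(Y_v;U_v|X_a,X_b,D).\tag{6}$$
Each term is per channel use and is summed over states with weights $\mu_s$. The condition for $A$ is symmetric.

This is the two-hop case of the coding theorem in [7]. In detail, description $v$ has an index of rate $I(Y_v;U_v|D)$. Consider a wrong message, with wrong indices exactly on $\mathcal S$. Its probability of passing the joint typicality test has exponent at least the first two terms of (6) plus $\sum_{\mathcal S}I(U_v;X_a,X_b|D)$. The union bound gives (6).

### B. States 14, 1 and 2

By [17], for any $\sigma^2$ there are lattices $\Lambda\subset\mathbb C^M$ of cell volume $(\pi e\sigma^22^\eta)^M$ with two properties. The Voronoi cell has second moment $O(M)$, and it contains a $\mathcal{CN}(0,\sigma^2I)$ vector with probability tending to 1.

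Let $Q_\Lambda$ be the nearest-point map. For white Gaussian $\xi$ of variance at most $\sigma^2$, let $p=\Pr(Q_\Lambda(\xi)\ne0)$. We have $|Q_\Lambda(\xi)|\le2|\xi|$. Condition on $Q_\Lambda(\xi)\neq0$, add a vector uniform on the cell, and use the Gaussian entropy bound. For a constant $C$ and large $M$, this gives
$$H(Q_\Lambda(\xi))\le H_2(p)+pM\log(C/p)\le\eta M,\tag{7}$$
where $H_2$ is binary entropy.

Let $X_a,X_b$ be independent $\mathcal{CN}(0,I_M)$. In state 14, relay $R_i$ works in one of two modes.

*Mode $\mathrm{Qnt}(q)$.* The description is $Y_i$ plus independent white Gaussian noise of variance $q$. Put $m_i=\log(1+q)$ and $r_i=\log(1+1/q)$.

*Lattice mode.* Choose $s_a,s_b>0$ and a lattice as above with $\sigma^2=1+s_a+s_b$. For $t\in\{a,b\}$, take independent $\xi_{ti}\sim\mathcal{CN}(0,s_tI)$ and put
$$D_{ti}=(h_{ti}X_t+\xi_{ti})\bmod\Lambda,\qquad U_i=Q_\Lambda(Y_i-D_{ai}-D_{bi}).$$
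Put $m_i=\log\sigma^2$ and $r_i=0$.

The variable $D$ collects all the $D_{ti}$. Codewords drawn given $D$ are therefore aligned with the lattices at both relays at once. Put $e_t=\log(\sigma^2/s_t)$, evaluated at the weaker relay of terminal $t$, if that relay is in lattice mode. Otherwise put $e_t=0$.

**Lemma 4.** *For large $L$,*
$$\tfrac1MI(Y_i;U_i|X_a,X_b,D)\le r_i+O(\eta),$$
$$\tfrac1MI(X_a;U_1|X_b,D)\ge L\alpha_1-m_1-e_a-O(\eta),\qquad\tfrac1MI(X_a;U_2|X_b,D)\ge L\alpha_2-m_2-O(\eta).$$
*The same bounds hold for $B$, with $e_b$ charged at its stronger relay.*

*Proof.* In lattice mode, let $P_t=h_{ti}X_t+\xi_{ti}-D_{ti}\in\Lambda$. Then
$$U_i=P_a+P_b+Q_\Lambda(Z_i-\xi_{ai}-\xi_{bi}).$$
By (7), $H(P_t|X_t,D)\le\eta M$. Hence $H(U_i|X_a,X_b,D)$ and $H(P_a|U_i,X_b,D)$ are $O(\eta M)$. This gives the first claim, which is immediate in mode Qnt.

It also shows that $I(X_a;U_i|X_b,D)\ge I(X_a;O_i|D_{a1},D_{a2})-O(\eta M)$, where $O_i=h_{ai}X_a+\xi_{ai}$. In mode Qnt the same holds with $O_i=U_i-h_{bi}X_b$ and $D_{ai}$ constant.

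By (7) and the cell volume, $I(X_a;D_{ai})\le M\log(\sigma^2/s_a)+2\eta M$ in lattice mode. So, in either mode,
$$I(X_a;O_i)-I(X_a;D_{ai})\ge M(L\alpha_i-m_i-2\eta).$$
The dithers are independent given $X_a$, and $D_{ai}$ is a function of $O_i$. Therefore
$$\begin{aligned}
I(X_a;O_1|D_{a1},D_{a2})&\ge I(X_a;O_1)-I(X_a;D_{a1})-I(X_a;D_{a2}),\\
I(X_a;O_2|D_{a1},D_{a2})&\ge I(X_a;O_2)-I(X_a;D_{a2})-I(O_2;D_{a1}).
\end{aligned}$$
Given $O_2$, the vector $h_{a1}X_a$ is white Gaussian with variance tending to infinity. Modulo a fixed lattice, its density tends uniformly to a constant. Thus $I(O_2;D_{a1})\to0$. ∎

Write $\mathrm{Lat}(s)$ for lattice mode with the following parameters. The terminal for which this relay is the weaker one uses $s_t=s$; if both terminals qualify, it is $A$. Any other $s_t$ is $0$.

In states 1 and 2 only one terminal transmits. The same construction with $s_a=0$ and no signal from $B$ then loses only $O(\eta)$.

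With one description per relay, (6) gives each cut its value $LF_i$ or $LG_i$, less $u$ times the loss below, up to $O(\eta)$.

| Cut | $i=0$ | $i=1$ | $i=2$ | $i=3$ |
|---|---|---|---|---|
| $F_i$ | $m_1+e_a$ | $m_2+r_1$ | $m_1+e_a+r_2$ | $r_1+r_2$ |
| $G_i$, aligned | $m_1+e_b$ | $m_2+r_1$ | $m_1+e_b+r_2$ | $r_1+r_2$ |
| $G_i$, crossed | $m_2+e_b$ | $m_2+e_b+r_1$ | $m_1+r_2$ | $r_1+r_2$ |

### C. Private descriptions

Let $R_2$ be in mode $\mathrm{Qnt}(\infty)$. It may add a private description $\mathrm{Qnt}(q')$, used only by $B$. Both descriptions include the lattice point from state 2. The private one is sent in one of two ways.

* **P1:** If $\mu_1>0$, it replaces the common codeword in state 1. Terminal $A$ does not hear it.
* **P2:** If $\beta_2>\alpha_2+\beta_1$, it is superposed in state 13 with power $\eta/\gamma_{a2}$. This costs $A$ only $O(\eta)$.

In both cases, row $F_i$ of the table holds with $m_2=\log(1+q')$ and $r_2=\log(1+1/q')$. Only sets $\mathcal S$ that separate the two descriptions need checking.

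If only the common one is in $\mathcal S$, the bound is at least our bound for neither being in $\mathcal S$, up to $O(\eta)$. If only the private one is in $\mathcal S$, the uplink terms of (6) lose a constant. The downlink term gains $L\mu_1\beta_2$ under P1, and at least $Ld(\beta_2-\alpha_2-\beta_1)-O(1)$ under P2. So these constraints are inactive for large $L$.

Symmetrically, in a crossed channel $R_1$ can use P2 towards $A$ if $\alpha_1>\alpha_2+\beta_1$.

### D. Achievability for Theorem 1

Choose the modes according to the cases of Lemma 1.

| Case | $R_1$ | $R_2$ |
|---|---|---|
| (b) | Lat(0) | Qnt(∞) |
| (c), $F_0,G_0\notin\mathcal T$ | Lat(0) | Lat(0) |
| (c), $F_0\in\mathcal T$ | Lat(0) | Qnt(∞); add P2 with $q'=0$ if $F_1\in\mathcal T$ |
| (c), $G_0\in\mathcal T$ | Qnt(∞); add P2 with $q'=0$ if $G_2\in\mathcal T$ | Lat(0) |
| (a), $j\ne0$, $\lambda_0\le\lambda_3$ | Lat(0) | Lat$(\theta/\lambda_1)$ |
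| (a), $j\ne0$, $\lambda_0>\lambda_3$ | Lat(0) | Qnt(∞) and P1 with $q'=\theta/\lambda_1$ |
| (a), $j=0$, $\lambda_0\le\lambda_3$ | Lat$(\nu/\lambda_0)$ | Lat$(\theta/(\lambda_1+\nu))$ |
| (a), $j=0$, $\lambda_0>\lambda_3$ | Lat$(\nu/\lambda_0)$ | Qnt$(\theta/(\lambda_1+\nu))$ |

Cuts outside $\mathcal T$ have slack of order $L$, which absorbs any constant loss. In cases (b) and (c), Lemma 1 and the loss table show that every cut in $\mathcal T$ loses $O(\eta)$. So $VL-O(\eta)$ is achievable.

In case (a), solve the nonsingular system of Lemma 1 with the four losses included. The schedule moves by $O(1/L)$. By (3), the rate drops by $u$ times the sum of these losses with weights $\lambda_0,\lambda_1,\lambda_3,\nu$. The listed parameters attain the minima that define $\psi$, so the drop is $\Delta+O(\eta)$. Letting $\eta\to0$ completes the proof of Theorem 1. ∎

## V. Two-way Diamond Channel with Adaptive Terminals

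By Theorem 1, adaptation gains $o(1)$ for generic parameters that are not critical. For critical aligned channels, the gain depends on which terminal is stronger at the weaker relay.

**Theorem 2.** *Let the parameters be generic and critical, and let the channel be aligned.*

*(i) If $\beta_2>\alpha_2$, then $R^{\rm ad}=VL+o(1)=R^{\rm res}+\Delta+o(1)$.*

*(ii) If $\beta_2<\alpha_2$, then with $c=\min\{1,\nu/(\lambda_1+\theta)\}$,*
$$c\Delta-o(1)\le VL-R^{\rm ad}\le\Delta+o(1).$$
*If also $\alpha_1\le2\alpha_2$, then $c=1$, and so $R^{\rm ad}=VL-\Delta+o(1)$.*

### A. Outer bound: proof of (ii)

The upper bound on the gap follows from Theorem 1. For the lower bound we use (3), which also holds for adaptive codes.

Let $Y=(Y^{14},Y^\circ)$ be everything that $R_2$ hears, in state 14 and in states 2 and 6 respectively. Split its noise in state 14 as $Z'+Z''$, with variances $\epsilon$ and $1-\epsilon$. Put $\tilde X=Y^{14}-Z''$.

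Let $U_a$ be $h_{a2}X_2$ plus the actual noise at $A$, in states 5 and 13. Let $U_b$ be $h_{b2}X_2$ plus the actual noise at $B$, in states 1 and 13. Put $U=(U_a,U_b)$, and let $\zeta$ denote these noises. Let $\omega$ consist of $\mathbf W$, $Z'$, the noise at $R_1$, and the remaining noise at the terminals.

The inputs of $A,B,R_1$ at time $t$ are functions of $U^{t-1}$ and of the components of $\omega$ other than $Z'$. The density of $(Y,U)$ given $\omega$ is a product of Gaussian factors. The factors for $Y$ have means determined by $(\omega,U)$, and those for $U$ have means determined by $Y$. Hence, given $(U,Y^\circ)$, the pair $(\tilde X,Y^{14})$ satisfies Lemma 2. The regularity of $f$ comes from $Z'$. We bound the three terms of (2).

*The entropy of $Y^{14}$.* Let $\rho_b=\sum_th(U_{b,t}|\omega,U^{t-1})$, and define $\rho_a$ likewise. Both $Y_b^{t-1}$ and $Y_{b,t}-U_{b,t}$ are functions of $(\omega,U^{t-1})$. The chain rule thus gives $h(Y_b|\mathbf W)\ge\rho_b$. By Fano's inequality, and the same argument at $A$,
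$$nR+\rho_b\lesssim h(Y_b),\qquad\rho_b\lesssim n\delta_3,\qquad\rho_a\lesssim n\delta'.\tag{8}$$
We have $h(Y,U|\omega)=h(Z'')$, $h(U|\omega)\le\rho_a+\rho_b$ and $h(Y^\circ|\omega,U)\le0$. Therefore
$$h(Y^{14}|\tilde X,U,Y^\circ)\ge h(Y|\omega,U)\ge h(Z'')-\rho_a-\rho_b .\tag{9}$$

*The mutual information.* Since $\beta_2<\alpha_2$, the power constraints give
$$h(Y)\lesssim nL[(u+\mu_2)\alpha_2+\mu_6\beta_2].\tag{10}$$
Let $\hat U$ be the state-13 part of $U_b$ plus independent white Gaussian noise of variance $1/\epsilon$. Let $Y_b^{(s)}$ be the part of $Y_b$ in state $s$. In state 1, $Y_b$ and $U_b$ coincide. So
$$I(U_b;Y)\ge h(Y_b^{(1)},\hat U)-nd\log(1+1/\epsilon).$$
Expanding $h(Y_b^{(1)},Y_b^{(13)},\hat U)$ in two orders gives
$$h(Y_b^{(1)},\hat U)\ge h(Y_b^{(1)},Y_b^{(13)})+nd\log(1/\epsilon)-nd\log(\gamma_{b1}+1/\epsilon).$$
Hence $I(U_b;Y)\gtrsim h(Y_b)-nL(d+\mu_2)\beta_1$. With (8)–(10),
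$$I(\tilde X;Y^{14}|U,Y^\circ)\le I(\omega;Y|U)\le h(Y)-I(U_b;Y)-h(Y|\omega,U)\lesssim n(\delta_1+\delta'+L\mu_6\beta_2).\tag{11}$$

*The entropy of $\tilde X$.* Let $\mathcal F_t$ consist of $W_b$ and the values before time $t$ of both relays' receptions, of $\tilde X$, and of all noise at the terminals. It determines what $B$ has heard, and so the input of $B$ at time $t$. We bound the new information about $W_a$ at time $t$.

* In states 5, 6 and 13 it is zero.
* In state 1 it is at most $\log(1+\gamma_{a1})$.
* In state 2 it is $h(Y_t|\mathcal F_t)$.
* In state 14, if $Y_{1,t}$ is the reception at $R_1$, it is
$$h(Y_{1,t},\tilde X_t|\mathcal F_t)-\log\epsilon\le h(\tilde X_t|\mathcal F_t)+L(\alpha_1-\alpha_2)+\log\Big(1+\frac{\gamma_{a2}}{\epsilon\gamma_{a1}}\Big).$$

For the last bound, note that given $\mathcal F_t$, the law of $\tilde X_t$ is that of a scaled and noisier version of $Y_{1,t}$. Also, $h(\tilde X_t|Y_{1,t},\mathcal F_t)\le\log(\epsilon+\gamma_{a2}/\gamma_{a1})$.

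The chain rule and Fano's inequality now give
$$h(\tilde X,Y,\zeta)\gtrsim\sum_{\text{state }14}h(\tilde X_t|\mathcal F_t)+\sum_{\text{state }2}h(Y_t|\mathcal F_t)\gtrsim nR-nL[\mu_1\alpha_1+u(\alpha_1-\alpha_2)].$$
The pairs $(Y,U)$ and $(Y,\zeta)$ determine each other, and $h(Y,\zeta)\le h(Y)$. By (10),
$$h(\tilde X|Y,U)\gtrsim-n(\delta_0+L\mu_6\beta_2).\tag{12}$$

Substituting (8), (9), (11) and (12) into (2),
$$u\psi(v,w)\lesssim v\delta_0+w\delta_1+v\delta_3+(v+w)(\delta'+L\mu_6\beta_2).$$
Take $(v,w)=c(\theta,\lambda_1)$. Then $v\le\min(\lambda_0,\lambda_3)$, $w\le\lambda_1$ and $v+w\le\nu$. Moreover,
$$(v+w)\beta_2\le\beta_1(\lambda_1+\lambda_3)=V_{13}-V_6.$$
So (3) gives $VL-R\gtrsim c\Delta$.

Finally, suppose that $\alpha_1\le2\alpha_2$. At the optimal schedule, $F_1=F_3$ gives $\mu_1=(u+\mu_2)\alpha_2/\beta_2>u+\mu_2$. Also, $F_0=F_1$ gives $\mu_1\alpha_1<(d+\mu_2)\beta_1$. If $\beta_1\le\alpha_1$, then $G_3\le G_0$ would give $d\le u$, contradicting these two inequalities. So $\beta_1>\alpha_1$.

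The equations $V_2=V_{14}=V_{13}$ read $(\alpha_1-\alpha_2)\lambda_0=\beta_1(\lambda_1+\lambda_3)$ and $\alpha_1\nu=\alpha_2(\lambda_0+\lambda_1)$. Thus
$$\nu>\frac{\alpha_2\beta_1}{\alpha_1(\alpha_1-\alpha_2)}(\lambda_1+\lambda_3)\ge\lambda_1+\theta,$$
and $c=1$. ∎

### B. Achievable rates: proof of (i)

Lattice mode costs rate because the position of the signals modulo the lattice of $R_2$ is fixed in advance. In this protocol, $R_1$ measures that position after the transmission, and $B$ passes it on to $R_2$.

Relay $R_1$ uses Lat(0). Relay $R_2$ is silent in state 13, and $A$ uses only the description of $R_1$. Among the $F_i$, the silence changes only $F_2$. It becomes $F_2-d\beta_2=F_0+u\alpha_2$ and keeps slack of order $L$.

*Descriptions.* Take a lattice $\Lambda$ as in Section IV-B with $\sigma^2=1$, and a large integer $K$. Let $[\cdot]$ be the nearest-point map of $\Lambda/K$, and let $g=h_{a2}/h_{a1}$. For each symbol of state 14, define
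$$\hat J=[gY_1],\qquad J=\hat J\bmod\Lambda,\qquad J'=\big(J+[(h_{b2}-gh_{b1})X_b]\big)\bmod\Lambda .$$
The variables $J$ and $J'$ take $K^{2M}$ values. The description of $R_2$ is $U_2=Q_\Lambda(Y_2-J')$.

We have $Y_2-J'=P+Z_2+E$, where $P\in\Lambda$ and $E$ consists of two rounding errors and $-gZ_1$. Given $X_b$, the pair $(P,J)$ is equivalent to $\hat J$. The error $E$ is arbitrarily small in mean square for large $K$ and $L$. So $H(U_2-P)=O(\eta M)$, as in (7).

Let $O=h_{a2}X_a+\xi$, with $\xi$ independent white Gaussian noise of small variance. Given $X_b$, the vector $gY_1$ is nearly uniform modulo $\Lambda$, so it is rarely close to a cell boundary of $\Lambda/K$. The estimate in (7) then shows that $H(\hat J|X_a,X_b)\to0$. It also shows that $H(\hat J|O,X_b)$ is arbitrarily small if the variance of $\xi$ is small and $L$ is large.

As in Lemma 4, $I(O;D|X_b)\to0$. Hence $I(\hat J;D|X_b)\to0$. Also, $J$ is nearly uniform given $X_b$, and the cell volume gives $H(\hat J|X_b)\ge M(L\alpha_2+2\log K-\eta)$. Consequently,
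$$\begin{aligned}
I(X_a;J|X_b,D)&\ge M(2\log K-O(\eta)),\\
I(X_a;J,U_2|X_b,D)&\ge M(L\alpha_2+2\log K-O(\eta)),\\
H(U_2|X_a,X_b,D)&=O(\eta M).
\end{aligned}\tag{13}$$

*Timing.* Each block of uplink symbols is followed by three steps, in successive blocks.

1. $R_1$ sends its description. It also sends the sequence of values $J$ to $B$, by a point-to-point code in a part of state 2.
2. $B$ sends the sequence of values $J'$ to $R_2$ in state 14, together with its new message.
3. $R_2$ forms its description and sends it in state 1. Then $B$ decodes.

Step 1 removes $2u\log K$ from the cuts $F_1$ and $F_3$. But $B$ can now append $J$ to $U_{\mathcal S^c}$ in (6). By (13), this returns the same amount to both cuts. So $F_0,F_1,F_3$ lose only $O(\eta)$.

For step 2, write $X_b=\sqrt{1-\kappa}\,X'+\sqrt\kappa\,X''$ with independent standard Gaussians. Use superposition coding given $D$, with the cloud center $X'$ carrying $J'$. Since $\beta_2>\alpha_2$,
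$$I(X';Y_2|D)\ge M\log(1/\kappa)-I(X_b;D_{b1})-o(1).$$
The subtracted information is bounded independently of $\kappa$ and $L$. For a small constant $\kappa$, the right side exceeds $2M\log K$, and $R_2$ decodes $J'$.

Terminal $A$ has already decoded the earlier block of $B$. Since $H(J'|X_a,X_b)\to0$, it knows the cloud center up to a list of negligible rate. Decoding within this list costs $o(1)$ on $G_3$. The cut $G_0$ loses at most a further $u\log(1/\kappa)$, which its slack absorbs. Hence $VL-O(\eta)$ is achievable. ∎

## VI. Numerical Results and Comparisons

The table lists three critical examples. For each, the conclusions of Lemma 1(a) can be checked directly, and the proofs use genericity only through them.

| | Channel I | Channel II | Channel III |
|---|---|---|---|
| $(\alpha_1,\alpha_2,\beta_1,\beta_2)$ | $(4,1,3,2)$ | $(3,2,8,1)$ | $(4,2,1,3)$ |
| $k$ | $1/5$ | $1/5$ | $1/2$ |
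| $j$ | 3 | 3 | 0 |
| $\mu_1:\mu_2:d:u$ | $111:164:42:58$ | $254:33:74:94$ | $2:15:31:19$ |
| $\lambda_0:\lambda_1:\lambda_3:\nu$ | $12:8:4:5$ | $72:3:6:50$ | $3:12:15:7$ |
| $V$ | $56/25$ | $222/91$ | $114/67$ |
| $\lim(VL-R^{\rm res})$, bits | 0.068 | 0.019 | 0.182 |
| $\lim(VL-R^{\rm ad})$, bits | 0 | 0.019 | not determined |

In Channel I, the bound of [4] can be approached only with adaptation. In Channel II, no code approaches it, and a restricted code is asymptotically optimal. In Channel III, the terminals prefer different relays and both relays contribute to the loss. Each behavior persists under small changes of the parameters. In all three examples, the unique optimal schedule spends a positive fraction of the time in state 14.

## VII. Conclusions

For generic SNR exponents and rate ratios, we found the restricted capacity region of the fixed-schedule two-way diamond channel to within $o(1)$ for 20 of the 24 link orderings. For restricted codes, the cut-set bound is asymptotically loose exactly when the three nested cuts $F_0,F_1,F_3$ all have positive multipliers. For aligned channels in which each terminal's exponents are within a factor of two, we also found the adaptive capacity region to within $o(1)$. State 14 plays the role anticipated in [4].

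Three cases remain open: the exact constant in the exceptional case of Theorem 1, the exact constant in Theorem 2 when $c<1$, and the adaptive capacity of critical crossed channels. The proofs also do not cover equal exponents, where coherent combining affects the constant term.
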